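\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumptions}
\newcommand{\KL}{{\rm KL}}

\begin{document}
\title{On the accuracy required of inexact EM\\ and Kullback proximal steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Kullback proximal algorithms, including EM, when step $k$ is solved up to an error $\epsilon_k$ in objective value and the relaxation parameters stay between two positive constants. We characterize the sequences $(\epsilon_k)$ which guarantee, in the worst case, that every limit satisfying the Mangasarian--Fromovitz condition is a Karush--Kuhn--Tucker point. A nonincreasing sequence fails to give this guarantee exactly when $1/\epsilon_k$ is bounded by a tower of exponentials of height $k+O(1)$. Failure then occurs even with a strictly concave log-likelihood that increases at every step. The tower is peculiar to the Kullback divergence: power divergences of order $p>1$ have a doubly exponential threshold, and those of order $0<p<1$ allow only finitely many inexact steps. For EM estimation of mixing proportions with vanishing tolerances, the same criterion decides whether the likelihood must tend to its maximum. With a fixed number $n\geq3$ of components and the uniform start, a constant tolerance $\epsilon$ leaves a worst-case gap of $(\log 1/\epsilon)^{-1+o(1)}$ per observation.
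\end{abstract}

\section{Introduction}

Let $l(\theta)$ be the log-likelihood of an observed sample. When part of the data is hidden, $l$ is commonly maximized with the EM algorithm of Dempster, Laird and Rubin \cite{DLR}, whose behavior in the interior of the parameter space was analyzed by Wu \cite{Wu}. Chr\'etien and Hero \cite{CH00,CH08} embedded EM in the family of Kullback proximal algorithms
\begin{equation}\label{exact}
\theta^{k+1}\in{\rm argmax}_\theta\ F_k(\theta),\qquad F_k(\theta)=l(\theta)-\beta_k I(\theta,\theta^k).
\end{equation}
Here $I$ is the Kullback divergence between conditional laws of the hidden data, and EM is the case $\beta_k=1$.

A central concern of \cite{CH08} is the boundary, where some conditional probabilities vanish. There $I$ acts as a barrier, and \cite[Section 4]{CH08} derives Karush--Kuhn--Tucker (KKT) conditions for exact steps. In the application of \cite[Section 5]{CH08}, however, the step has no closed form and is computed by simulated annealing. What one can ask of such a solver is a point whose value is nearly maximal:
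\begin{equation}\label{inexact}
F_k(\theta^{k+1})\geq \sup F_k-\epsilon_k .
\end{equation}
Our purpose is to determine exactly how far the boundary theory extends from (\ref{exact}) to (\ref{inexact}).

Earlier results suggest that a modest decay of $\epsilon_k$ should be enough. For concave problems and the Euclidean penalty with a constant parameter, Rockafellar's theorem \cite{Ro} covers $\sum\sqrt{\epsilon_k}<\infty$. Teboulle \cite{Te} allows errors in entropy-like methods, but measures them by approximate subgradients of the objective, which is a different requirement. For EM with errors of the form (\ref{inexact}), Kunstner, Kumar and Schmidt \cite{KKS} show in exponential families that $\epsilon_k=O(k^{-2})$ preserves the rate of decay of a Kullback-type measure of stationarity. Such measures can vanish at boundary points which are not KKT points. This was pointed out by Chen, Li and So \cite{CLS}, who prove that exact Bregman methods can stay near these points for any prescribed finite time.

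The closest work is that of Schlisselberg, Sherman, Koren and Mansour \cite{SSKM}, on online mirror descent with a constant tolerance and a finite horizon. For the entropy and adversarial losses, they show that errors exponentially small in the product of step size and horizon are needed, and suffice, to retain the usual regret. Polynomially small errors suffice for stronger barriers, and for i.i.d.\ linear losses on the simplex. We share with them the observation that a coordinate which is smaller than the tolerance can be prevented from growing. In our problem the objective is fixed, the tolerance varies with $k$, and the penalty tends to infinity at the boundary, so the question is whether the iterates can keep ahead of the tolerance forever.

Our results are as follows. Put $T_0=1$ and $T_{i+1}=\exp(T_i)$, and let $\beta_k$ stay between two positive constants. Call $(\epsilon_k)$ \emph{safe} if every limit of (\ref{inexact}) that satisfies the Mangasarian--Fromovitz condition is a KKT point. Firstly, we characterize all safe sequences. For a nonincreasing sequence the answer is
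\[
(\epsilon_k)\ \text{is not safe}\quad\Longleftrightarrow\quad \epsilon_k\geq 1/T_{k+N}\ \text{ for some $N$ and all $k$}.
\]
Thus neither $e^{-k}$, nor $\exp(-e^k)$, nor even $1/T_k$ is safe, whereas $1/T_{2k}$ is. Secondly, we solve the same problem for all power divergences of positive order, among which the Kullback divergence is the critical case. Thirdly, we show that the threshold is not an artifact of one example. For EM estimation of mixing proportions with positive component probabilities, every unsafe vanishing tolerance allows the likelihood to tend to its maximum over any prescribed face of the simplex, while a safe one forces it to the global maximum. For mixing proportions we also determine, up to a logarithmic factor, the worst loss that a constant tolerance can cause from the uniform start.

Section \ref{frame} describes the algorithm and states the main theorem. Its two implications are proved in Sections \ref{nec} and \ref{suf}. Section \ref{appl} treats mixing proportions.

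\section{The inexact Kullback proximal framework}\label{frame}

\subsection{The algorithm}

Let $U$ be an open subset of a Euclidean space, let $l,t_1,\dots,t_m$ be continuously differentiable on $U$, and let $\alpha_1,\dots,\alpha_m>0$. We call these data a \emph{problem}. On the set $D=\{\theta\in U\mid t_j(\theta)>0\text{ for all }j\}$, define
\begin{equation}\label{div}
I(\theta,\bar\theta)=\sum_{j=1}^m\alpha_j\,t_j(\bar\theta)\,\varphi\Big(\frac{t_j(\theta)}{t_j(\bar\theta)}\Big).
\end{equation}
This is the form assumed in \cite[Section 4]{CH08}, whose kernel is $\phi(\tau)=\tau\varphi(1/\tau)$. We take for $\varphi$ a power kernel \cite{CR} of order $p>0$:
\[
\varphi_1(r)=r-1-\log r,\qquad \varphi_p(r)=\frac{r^{1-p}-1+(p-1)(r-1)}{p(p-1)}\quad(p\neq1).
\]
These functions are strictly convex and nonnegative, vanish at $1$, and satisfy
\begin{equation}\label{der}
\varphi_p'(r)=\frac{1-r^{-p}}{p}\leq\min\Big\{\frac1p,\ \log r\Big\}.
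\end{equation}
If $p=1$ and the $t_j$ are the conditional probabilities of the hidden data, the linear terms in (\ref{div}) cancel and $I$ is the Kullback divergence of (\ref{exact}). The orders $1/2$ and $2$ give Hellinger and chi-square penalties.

\begin{defn}
An $\epsilon$-sequence is a sequence $(\theta^k)_{k\geq0}$ in $D$ which satisfies (\ref{inexact}) for every $k$, the supremum being taken over $D$.
\end{defn}

\subsection{Notations and assumptions}

\begin{ass}\label{ass}
{\rm (i) The order $p>0$ is fixed, and $\varphi=\varphi_p$.\\
(ii) The relaxation sequence is fixed, and $0<\underline\beta\leq\beta_k\leq\bar\beta<\infty$.\\
(iii) The tolerances satisfy $0\leq\epsilon_k\leq1$.}
\end{ass}

Let $\theta^*\in U$ be a limit of points of $D$, and let $J=\{j\mid t_j(\theta^*)=0\}$. The point $\theta^*$ is a \emph{KKT point} if
\[
\nabla l(\theta^*)+\sum_{j\in J}\lambda_j\nabla t_j(\theta^*)=0\quad\text{for some }\lambda_j\geq0 .
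\]
It is \emph{qualified} if it satisfies the Mangasarian--Fromovitz condition: some vector $d$ has $\nabla t_j(\theta^*)\cdot d>0$ for all $j\in J$. Without a condition of this kind, even a maximizer need not be a KKT point. We do not require the active gradients to be independent. They seldom are in mixture models, where one vanishing weight makes a constraint active for every observation.

\begin{defn}
The sequence $(\epsilon_k)$ is safe if, in every problem, every qualified point of $U$ which is the limit of an $\epsilon$-sequence is a KKT point.
\end{defn}

\subsection{The main theorem}

\begin{defn}\label{cond}
The sequence $(\epsilon_k)$ satisfies condition $(C_p)$ if there are indices $0\leq k_0<k_1<\cdots$ such that the numbers
\[
b_i=k_i+\log(1/\epsilon_{k_i})
\]
have the following property:
\[
\begin{array}{ll}
b_i<\infty\ \text{ for all } i, & \text{if } 0<p<1,\\[1mm]
b_i\leq T_{i+N}\ \text{ for some $N\in\mathbb N$ and all $i$},\quad & \text{if } p=1,\\[1mm]
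\sum_i(1-1/p)^i\,b_i<\infty, & \text{if } p>1 .
\end{array}
\]
\end{defn}

\begin{thm}\label{main}
Under Assumptions \ref{ass}, the sequence $(\epsilon_k)$ is safe if and only if it does not satisfy $(C_p)$.
\end{thm}

In particular, safety does not depend on the relaxation sequence. For monotone tolerances the criterion is simpler.

\begin{cor}\label{mono}
Let Assumptions \ref{ass} hold, and let $(\epsilon_k)$ be positive and nonincreasing.

(i) If $p<1$, it is not safe.

(ii) If $p=1$, it is safe if and only if for every $N$ there is a $k$ with $\epsilon_k<1/T_{k+N}$.

(iii) If $p>1$, it is safe if and only if $\sum_k(1-1/p)^k\log(1/\epsilon_k)=\infty$.
\end{cor}

{\bf Proof}. The choice $k_i=i$ minimizes every $b_i$, which gives (i) and (iii). For (ii), the bound $k+\log(1/\epsilon_k)\leq T_{k+N}$ implies $\epsilon_k\geq1/T_{k+N+1}$. Conversely, $\epsilon_k\geq1/T_{k+N}$ implies $k+\log(1/\epsilon_k)\leq2T_{k+N}\leq T_{k+N+1}$. \hfill$\Box$

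\medskip
The theorem also shows how few errors are needed to mislead EM. Suppose that all steps are exact except those numbered $\lfloor T_i\rfloor=1,\,2,\,15,\,3814279,\dots$, where the tolerance is $e^{-k}$. Then $b_i\leq T_{i+1}$, and the sequence is not safe.

The tower has a simple heuristic explanation. With the Kullback penalty, lowering a small probability from $w_k$ to a much smaller $w_{k+1}$ costs about $w_k\log(1/w_{k+1})$. This is within the tolerance if $1/w_k\geq\epsilon_k^{-1}\log(1/w_{k+1})$. It can therefore be repeated forever when the nested expression
\[
\epsilon_0^{-1}\log\big(\epsilon_1^{-1}\log(\epsilon_2^{-1}\log(\cdots))\big)
\]
is finite. The resulting test resembles Herschfeld's test for infinite radicals \cite{He}. The next section shows that no other use of the errors does better, however many nonlinear constraints are active.

\section{Analysis of limits which are not KKT points}\label{nec}

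\subsection{A counting lemma}

The first lemma concerns only sequences of numbers. It assumes that no step reduces a coordinate by more than the tolerance permits, and that a weighted product of the coordinates grows whenever all of them are large compared with the tolerance.

\begin{lem}\label{count}
Let $p\geq1$, let $J$ be a finite nonempty set, and let $c_j>0$ for $j\in J$. For all large $k$, let $t_j^k\in(0,1]$, and put $r_j^k=t_j^{k+1}/t_j^k$ and $\tau_k=\min_{j\in J}t_j^k$. Assume that there are $C,\delta>0$ and $\kappa\in(0,1]$ such that, for all large $k$,

(a) $\varphi(r_j^k)\leq C(1+\epsilon_k/t_j^k)$ for every $j\in J$ with $r_j^k\leq1$;

(b) if $\epsilon_k\leq\kappa\tau_k$, then $\sum_{j\in J}c_j\log r_j^k\geq\delta$.

\noindent Then $(\epsilon_k)$ satisfies $(C_p)$.
\end{lem}

{\bf Proof}. Put
\[
y_j^k=\log(1/t_j^k),\qquad L_k=\log(1/\epsilon_k),\qquad Z_k=\delta k+\sum_{j\in J}c_jy_j^k .
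\]
These quantities are nonnegative, and $Z_k\to\infty$. We consider only indices so large that (a) and (b) hold and $Z_k\geq1$. Call $k$ \emph{critical} if $\epsilon_k>\kappa\tau_k$. If $k$ is not critical, (b) gives $Z_{k+1}\leq Z_k$. Hence there are infinitely many critical indices $k_0<k_1<\cdots$, and the numbers $z_i=Z_{k_i}$ satisfy
\begin{equation}\label{crit}
z_{i+1}\leq Z_{k_i+1},\qquad L_{k_i}\leq\max_{j}y_j^{k_i}+\log(1/\kappa).
\end{equation}
We verify $(C_p)$ with these indices.

Let $p=1$. Since $\varphi_1(r)\geq\log(1/r)-1$ and $\epsilon_k\leq1$, (a) gives
\[
y_j^{k+1}\leq y_j^k+1+C(1+e^{y_j^k}),
\]
and this also holds when $r_j^k>1$. Moreover $y_j^k\leq Z_k/c_j$ and $k\leq Z_k/\delta$. By (\ref{crit}), there is therefore a constant $C_1\geq1$ with
\[
z_{i+1}\leq e^{C_1z_i},\qquad b_i\leq2C_1z_i .
\]
As $2C_1\leq e^{C_1}\leq e^{C_1z_i}$, we get $2C_1z_{i+1}\leq\exp(2C_1z_i)$. Choose $N$ with $2C_1z_0\leq T_N$. By induction, $b_i\leq2C_1z_i\leq T_{i+N}$.

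Let $p>1$ and $q=p/(p-1)$. Since $\varphi_p(r)\geq(r^{1-p}-p)/(p(p-1))$, (a) gives a constant $C_2\geq1$ such that $(r_j^k)^{1-p}\leq C_2\max\{1,\epsilon_k/t_j^k\}$ for every $j$. Taking logarithms and using $1/(p-1)=q-1$, we obtain
\[
y_j^{k+1}\leq q\,y_j^k-(q-1)\min\{y_j^k,L_k\}+(q-1)\log C_2 .
\]
At a critical index, all these minima are nonnegative and one of them is at least $L_k-\log(1/\kappa)$. Multiply by $c_j$, sum over $j$, and add $\delta(k+1)=q\delta k-(q-1)\delta k+\delta$. With $\mu=(q-1)\min\{\delta,\min_jc_j\}$ and a constant $C_3$, this yields
\[
z_{i+1}\leq qz_i-\mu b_i+C_3 .
\]
Dividing by $q^{i+1}$ and summing gives $\mu\sum_iq^{-i-1}b_i\leq z_0+C_3/(q-1)<\infty$. \hfill$\Box$

\subsection{Unsafe tolerances satisfy the condition}

We now apply the lemma to the values of the active constraints. The use of $\varphi'\leq\log$ to produce a logarithmic potential is classical for exact entropy-like methods on convex problems \cite{IST,Te}.

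\begin{prop}\label{necprop}
Assume that an $\epsilon$-sequence converges to a qualified point $\theta^*\in U$ which is not a KKT point. Then $(\epsilon_k)$ satisfies $(C_p)$.
\end{prop}

{\bf Proof}. Let $J$ be the active set at $\theta^*$, and write $t_j^k=t_j(\theta^k)$. By Farkas' lemma, some vector has a positive product with $\nabla l(\theta^*)$ and nonnegative products with the active gradients. Adding a small multiple of a Mangasarian--Fromovitz direction and rescaling, we obtain a vector $d$ and a number $\delta>0$ with
\[
\nabla l(\theta^*)\cdot d=6\bar\beta\delta,\qquad a_j:=\nabla t_j(\theta^*)\cdot d\in(0,1/2]\quad(j\in J).
\]
Put $c_j=\alpha_ja_j$ and $\bar c=\sum_{j\in J}c_j$. Choose $\eta\in(0,1/2]$ with $\eta\bar c\max\{1,6/p\}\leq\delta$. By continuity, and since $\varphi'(1)=0$, there is a ball $\mathcal B\subset U$ centered at $\theta^*$ on which the inactive $t_j$ are positive and such that, for $\xi,\xi'\in\mathcal B$,
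\[
\nabla l(\xi)\cdot d\geq5\bar\beta\delta,\qquad |\nabla t_j(\xi)\cdot d-a_j|\leq\eta a_j\quad(j\in J),
\]
\[
\sum_{j\notin J}\alpha_j\,|\nabla t_j(\xi)\cdot d|\,\Big|\varphi'\Big(\frac{t_j(\xi)}{t_j(\xi')}\Big)\Big|\leq\delta .
\]
Choose $s_0\in(0,1]$ and $K$ such that, for $k\geq K$, we have $\theta^k+sd\in\mathcal B$ for $0\leq s\leq s_0$, and $t_j^k\leq s_0$ for $j\in J$. From now on $k\geq K$. For $\xi=\theta^{k+1}+sd$ with $0\leq s\leq s_0$,
\begin{equation}\label{seg}
t_j^{k+1}+a_js/2\leq t_j(\xi)\leq t_j^{k+1}+s\qquad(j\in J).
\end{equation}
In particular $\xi\in D$. Differentiating $F_k$ gives
\begin{equation}\label{slope}
\nabla F_k(\xi)\cdot d\geq\beta_k\Big(4\delta-\sum_{j\in J}\alpha_j\,(\nabla t_j(\xi)\cdot d)\,\varphi'\Big(\frac{t_j(\xi)}{t_j^k}\Big)\Big).
\end{equation}

If $J$ is empty, integrating (\ref{slope}) over $[0,s_0]$ gives $\epsilon_k\geq4\underline\beta\delta s_0$, and $(C_p)$ holds with $k_i=K+i$. Assume that $J$ is not empty, and define $r_j^k$ and $\tau_k$ as in Lemma \ref{count}.

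\medskip
{\bf Claim A}. {\em Assumption (a) of Lemma \ref{count} holds.}

{\bf Proof of Claim A}. Fix $j\in J$ with $r_j^k\leq1$. Take $s=t_j^k$ and $\xi=\theta^{k+1}+sd$. Integrating (\ref{slope}) and using (\ref{inexact}), we get
\[
\frac{\epsilon_k}{\underline\beta}\geq\frac{F_k(\xi)-F_k(\theta^{k+1})}{\beta_k}\geq\sum_{h\in J}\alpha_ht_h^k\Big(\varphi(r_h^k)-\varphi\Big(\frac{t_h(\xi)}{t_h^k}\Big)\Big).
\]
By (\ref{der}) and (\ref{seg}), each term with $h\neq j$ is at least $-\alpha_hs/p$. For $h=j$, the ratio $t_j(\xi)/t_j^k$ lies in $[a_j/2,2]$, where $\varphi$ is bounded. Dividing by $\alpha_jt_j^k=\alpha_js$ proves the claim. \hfill$\Box$

\medskip
{\bf Claim B}. {\em If $\epsilon_k\leq\underline\beta\delta\eta\,\tau_{k+1}$, then $\sum_{j\in J}c_j\log r_j^k\geq\delta$.}

{\bf Proof of Claim B}. Take $s=\eta\tau_{k+1}$. By (\ref{inexact}) and the mean value theorem, some point $\xi$ between $\theta^{k+1}$ and $\theta^{k+1}+sd$ satisfies $\nabla F_k(\xi)\cdot d\leq\epsilon_k/s\leq\beta_k\delta$. Put $\tilde c_j=\alpha_j\nabla t_j(\xi)\cdot d$ and $x_j=\varphi'(t_j(\xi)/t_j^k)$ for $j\in J$. Then (\ref{slope}) gives $\sum\tilde c_jx_j\geq3\delta$. This sum is positive and $x_j\leq1/p$, so
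\[
\sum\tilde c_j|x_j|\leq\frac2p\sum\tilde c_j\leq\frac{3\bar c}{p}.
\]
Since $|c_j-\tilde c_j|\leq2\eta\tilde c_j$, it follows that $\sum c_jx_j\geq3\delta-6\eta\bar c/p\geq2\delta$. On the other hand, (\ref{seg}) gives $t_j(\xi)\leq(1+\eta)t_j^{k+1}$, so that $x_j\leq\log r_j^k+\eta$ by (\ref{der}). Hence $\sum c_j\log r_j^k\geq2\delta-\eta\bar c\geq\delta$. \hfill$\Box$

\medskip
The conclusion of Claim B cannot hold for all large $k$, because $t_j^k\to0$ for $j\in J$. Thus $\epsilon_k>0$ infinitely often, which is $(C_p)$ for $p<1$.

If $p\geq1$, then $\varphi(r)\to\infty$ as $r\to0$. By Claim A, there is $r_0\in(0,1]$ such that $\epsilon_k\leq\tau_k$ implies $\tau_{k+1}\geq r_0\tau_k$. Claim B then gives assumption (b) with $\kappa=\min\{1,\underline\beta\delta\eta r_0\}$, and Lemma \ref{count} applies. \hfill$\Box$

\begin{rem}\label{remedy}
{\rm Two changes to the algorithm remove the need for any rate.

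(i) Replace (\ref{inexact}) by $\nabla F_k(\theta^{k+1})\to0$. Inequality (\ref{slope}) does not use (\ref{inexact}), and the proof of Claim B applies with $\xi=\theta^{k+1}$ for all large $k$. This is impossible, so qualified limits are KKT points.

(ii) Let $\beta_k\to0$ and $\epsilon_k\to0$, and assume that the $t_j(\theta^k)$ are bounded. For fixed $\theta\in D$, the sequence $I(\theta,\theta^k)$ is bounded by (\ref{der}), and $l(\theta^{k+1})\geq l(\theta)-\beta_kI(\theta,\theta^k)-\epsilon_k$. Hence $l(\theta^k)\to\sup_Dl$. This is the argument used for exact steps in \cite[Section 3.2]{CH08}.}
\end{rem}

\section{Construction of wrong limits on the boundary}\label{suf}

\subsection{A schedule for the errors}

The sequences that we construct take exact steps except at the indices $k_i$. At step $k_i$, one probability is lowered so far that it is still small at step $k_{i+1}$, although each exact step may multiply it by $\Gamma$. The next lemma shows that this fits within the tolerances.

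\begin{lem}\label{sched}
Assume $(C_p)$, with indices $k_i$ and numbers $b_i$. For all $C>0$ and $\Gamma>1$, there are numbers $w_i\in(0,1)$ tending to $0$ with the following property. If $0<\bar w\leq w_i$ and
\begin{equation}\label{jump}
w'=\min\{\bar w,\ \Gamma^{-k_{i+1}}w_{i+1}\},
\end{equation}
then $C\,\bar w\,\big(1+\varphi(w'/\bar w)\big)\leq e^{-2b_i}$.
\end{lem}

{\bf Proof}. Let $B\geq1$ and $B_i=2b_i+B$. We find $x_i\geq B_i$ such that, with $w_i=e^{-x_i}$,
\begin{equation}\label{goal}
\bar w\big(1+\varphi(w'/\bar w)\big)\leq C'e^{-B_i},
\end{equation}
where $C'\geq1$ depends only on $p$ and $\Gamma$. The lemma follows on taking $B$ large, and $w_i\to0$ because $b_i\geq k_i$. If $w'=\bar w$, then (\ref{goal}) follows from $x_i\geq B_i$. We may thus assume that $\log(1/w')=x_{i+1}+k_{i+1}\log\Gamma$.

If $p<1$, then $\varphi\leq1/(1-p)$ on $(0,1]$, and we take $x_i=B_i$.

If $p=1$, increase $N$ so that $T_N\geq B$, and take $x_i=4T_{i+N}$. Then $B_i\leq3T_{i+N}$ and
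\[
1+\varphi(w'/\bar w)\leq1+\log(1/w')\leq(5+\log\Gamma)\,T_{i+N+1}=(5+\log\Gamma)\,e^{T_{i+N}}.
\]
Multiplying by $\bar w\leq e^{-4T_{i+N}}$ gives (\ref{goal}).

If $p>1$, take
\[
x_i=\sum_{h\geq i}(1-1/p)^{h-i}\,(B_h+k_{h+1}\log\Gamma).
\]
The series converges by $(C_p)$, and $x_i=B_i+k_{i+1}\log\Gamma+(1-1/p)x_{i+1}$. Consequently $\bar w^p(w')^{1-p}\leq e^{-pB_i}$. Since $\varphi(r)\leq r^{1-p}/(p(p-1))$ on $(0,1]$, (\ref{goal}) follows. \hfill$\Box$

\subsection{A generalized EM sequence with a wrong limit}

Consider two independent experiments $h=1,2$. The hidden variable $X_h$ is Bernoulli with parameter $\theta_h$. Given $X_h$, the observed variable $Y_h$ is Bernoulli with parameter $(1+aX_h)/2$, where
\[
a=\min\{1,\ \underline\beta\varphi'(2)\}.
\]
We observe $Y_1=Y_2=1$. On $U=(-1,2)^2$, the log-likelihood is, up to a constant,
\[
l(\theta)=\log(1+a\theta_1)+\log(1+a\theta_2),
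\]
which is strictly concave. The four functions $t_j$, each with weight $1$, are the conditional probabilities $\psi(\theta_h)$ and $1-\psi(\theta_h)$, where $\psi(x)=(1+a)x/(1+ax)$. Thus $D=(0,1)^2$. For $p=1$ and $\beta_k=1$, the algorithm is EM for this model with $a=1/2$.

Write $G_k=\sup F_k-F_k(\theta^k)$ for the gain of an exact step.

\begin{prop}\label{sufprop}
Assume $(C_p)$. From every point of a nonempty open subset of $D$ there starts a sequence with the following properties.

(i) For every $k$, $\ \sup F_k-F_k(\theta^{k+1})\leq2^{-k-1}\epsilon_k\min\{1,G_k\}$.

(ii) The values $l(\theta^k)$ are strictly increasing.

(iii) The sequence converges to a point where the active gradients are linearly independent and which is not a KKT point.
\end{prop}

{\bf Proof}. Use the coordinates $u=\psi(\theta_1)$ and $w=\psi(\theta_2)$, which range over $(0,1)$. Up to a constant, $F_k=H_k(u,u^k)+H_k(w,w^k)$, where
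\[
H_k(w,\bar w)=\ell(w)-\beta_k\Big(\bar w\,\varphi\Big(\frac w{\bar w}\Big)+(1-\bar w)\,\varphi\Big(\frac{1-w}{1-\bar w}\Big)\Big),\qquad\ell(w)=-\log(1+a-aw).
\]
Note that $a/2\leq\ell'\leq a$ on $[0,1]$.

We first describe an exact step. The derivative of $H_k(\cdot,\bar w)$ tends to $+\infty$ at $0$ and to $-\infty$ at $1$. A maximizer $w^+$ therefore exists, and
\[
\varphi'\Big(\frac{w^+}{\bar w}\Big)-\varphi'\Big(\frac{1-w^+}{1-\bar w}\Big)=\frac{\ell'(w^+)}{\beta_k}\in(0,\varphi'(2)].
\]
This forces $w^+>\bar w$, so the left side is a sum of two positive terms. Each is at most $\varphi'(2)\leq-\varphi'(1/2)$, whence
\begin{equation}\label{exactstep}
\bar w<w^+\leq2\bar w,\qquad1-w^+\geq(1-\bar w)/2 .
\end{equation}
By (\ref{der}) and (\ref{exactstep}), the error made in choosing $w'\in(0,\bar w]$ instead of $w^+$ is
\begin{equation}\label{cost}
H_k(w^+,\bar w)-H_k(w',\bar w)\leq2a\bar w+\bar\beta\Big(\bar w\varphi\Big(\frac{w'}{\bar w}\Big)+\frac{\bar w}p\Big)\leq C_0\bar w\Big(1+\varphi\Big(\frac{w'}{\bar w}\Big)\Big),
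\end{equation}
where $C_0=2+\bar\beta(1+1/p)$.

Let $u^0\in(1/3,2/3)$ and update $u$ exactly at every step. By (\ref{exactstep}), $(u^k)$ is increasing and $\min\{u^k,1-u^k\}\geq2^{-k}/3$. To bound $G_k$ from below, increase $u^k$ by $h=\sigma2^{-k}/3$, with $\sigma\in(0,1/2]$, and leave $w^k$ unchanged. The log-likelihood gains at least $ah/2$. Since $\varphi(1+x)\leq2^px^2$ for $|x|\leq1/2$, the penalty is at most $2^{p+1}\bar\beta\sigma h$. Choosing $\sigma$ with $2^{p+1}\bar\beta\sigma\leq a/4$ gives
\[
G_k\geq\gamma_02^{-k},\qquad\gamma_0=a\sigma/12\leq1 .
\]

Apply Lemma \ref{sched} with $C=2C_0/\gamma_0$ and $\Gamma=2$, and let $0<w^0<2^{-k_0}w_0$. Update $w$ exactly, except at the steps $k=k_i$, where we use (\ref{jump}) with $\bar w=w^{k}$. By (\ref{exactstep}), $w^{k_0}\leq w_0$, and $w^k\leq w_{i+1}$ for $k_i<k\leq k_{i+1}$. Hence $w^k\to0$. By (\ref{cost}) and the lemma, the error at step $k=k_i$ is at most
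\[
\frac{\gamma_0}2\,e^{-2b_i}\leq\frac{\gamma_0}2\,4^{-k}\epsilon_k\leq2^{-k-1}\epsilon_k\min\{1,G_k\}.
\]
This proves (i). It follows that $l(\theta^{k+1})\geq F_k(\theta^{k+1})\geq l(\theta^k)+G_k/2$, which is (ii).

Finally, the sequence converges to a point $(\theta_1^*,0)$ of the closed square. At most one constraint is active in each variable, and $\psi'>0$, so the active gradients are independent. The second coordinate of the KKT equation reads $a+\lambda(1+a)=0$, which has no solution $\lambda\geq0$. \hfill$\Box$

\medskip
Linearly independent active gradients make a point qualified. Propositions \ref{necprop} and \ref{sufprop} therefore prove Theorem \ref{main}. They also show that the threshold does not move if one requires in addition that the likelihood increase, or that step $k$ realize a fraction $1-\epsilon_k$ of the gain of an exact step.

\section{Application}\label{appl}

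In this section $p=1$ and $\beta_k=1$, and the iterates are not assumed to converge.

\subsection{The problem and the EM algorithm}

A \emph{mixture model} consists of the observed frequencies $f_i>0$ of finitely many outcomes, with $\sum f_i=1$, and of the known probabilities $A_{ij}\geq0$ of outcome $i$ under component $j=1,\dots,n$. The matrix $A$ has no zero row or column. Its column sums may be less than $1$, since some outcomes may not have been observed. For $\theta$ in the simplex, put
\[
l(\theta)=\sum_if_i\log(A\theta)_i,\qquad g_j(\theta)=\sum_i\frac{f_iA_{ij}}{(A\theta)_i},\qquad M(\theta)_j=\theta_jg_j(\theta),
\]
the last two being defined where $l$ is finite. Let $V(S)$ be the maximum of $l$ over the vectors supported in a nonempty set $S$, and let $l^*$ be the global maximum. The function $l$ is concave and $\sum_j\theta_jg_j(\theta)=1$. Hence a point of finite likelihood supported in $S$ attains $V(S)$ if and only if $g_j\leq1$ for $j\in S$, with equality on its support.

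The conditional probabilities are $t_{ij}(\theta)=A_{ij}\theta_j/(A\theta)_i$. We use those with $A_{ij}>0$ in (\ref{div}), with weights $f_i$. Writing $\KL(x\|z)=\sum_jx_j\log(x_j/z_j)$, we find
\[
F_k(\theta)=l(\theta^k)+\KL(M(\theta^k)\|\theta^k)-\KL(M(\theta^k)\|\theta).
\]
An $\epsilon$-sequence is thus a sequence of positive probability vectors with
\begin{equation}\label{emstep}
\KL(M(\theta^k)\|\theta^{k+1})=\sum_jM(\theta^k)_j\,\varphi_1(\rho_j^k)\leq\epsilon_k,\qquad\rho_j^k=\frac{\theta_j^{k+1}}{M(\theta^k)_j}.
\end{equation}
Since $l\geq F_k$, it satisfies
\begin{equation}\label{ascent}
l(\theta^{k+1})\geq l(\theta^k)+\KL(M(\theta^k)\|\theta^k)-\epsilon_k .
\end{equation}

Part (i) of the next lemma is the classical inequality behind the convergence of exact EM in this model \cite{CT}.

\begin{lem}\label{ct}
Let $\theta^*$ attain a finite value $V(S)$, put $\pi_{ij}=f_it_{ij}(\theta^*)$, and let $\theta$ be a positive probability vector.

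(i) For each $j$, $\ \sum_i\pi_{ij}\log\frac{(A\theta^*)_i}{(A\theta)_i}\leq\theta_j^*\log g_j(\theta)$. Hence $l(\theta^*)-l(\theta)\leq\sum_j\theta_j^*\log g_j(\theta)$.

(ii) If $l(\theta^*)=l^*$, then $g_j(\theta)\geq\theta_j^*$ for each $j$.
\end{lem}

{\bf Proof}. The marginals of $\pi$ are $f$ and $\theta^*$. With $R_i=(A\theta^*)_i/(A\theta)_i$, we have $\sum_i\pi_{ij}R_i=\theta_j^*g_j(\theta)$, and (i) is Jensen's inequality. For (ii), note that $\sum_i\pi_{ij}/R_i\leq\sum_if_i/R_i=\sum_h\theta_hg_h(\theta^*)\leq1$. The Cauchy--Schwarz inequality then gives $(\theta_j^*)^2\leq\theta_j^*g_j(\theta)$. \hfill$\Box$

\subsection{Vanishing tolerances}

The following level-crossing argument is of a kind familiar from the study of perturbed EM algorithms; see \cite{FM}.

\begin{lem}\label{values}
If $\epsilon_k\to0$, then $l(\theta^k)$ has a limit in $[-\infty,l^*]$ along every $\epsilon$-sequence.
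\end{lem}

{\bf Proof}. Otherwise, choose a real number $v$ strictly between the lower and upper limits and different from all the $V(S)$. For infinitely many $k$ we have $l(\theta^k)\geq v>l(\theta^{k+1})$. Along these indices, (\ref{ascent}) gives $l(\theta^k)\to v$ and $\KL(M(\theta^k)\|\theta^k)\to0$. By Pinsker's inequality, a cluster point $\bar\theta$ of this subsequence satisfies $M(\bar\theta)=\bar\theta$, and $l(\bar\theta)=v$. Then $g_j(\bar\theta)=1$ on the support $S$ of $\bar\theta$, so $v=V(S)$, a contradiction. \hfill$\Box$

\begin{thm}\label{dich}
Let $\epsilon_k\in[0,1]$ tend to $0$.

(i) If $(C_1)$ fails, then $l(\theta^k)\to l^*$ for every mixture model and every $\epsilon$-sequence.

(ii) If $(C_1)$ holds, then for every mixture model with all $A_{ij}>0$ and every nonempty proper subset $S$ of the components, there is an $\epsilon$-sequence with $l(\theta^k)\to V(S)$. It can start at any positive $\theta^0$ whose mass outside $S$ is small enough.

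(iii) If $(C_1)$ holds, there are a mixture model with two components and an $\epsilon$-sequence starting at $(1/2,1/2)$ with $\lim l(\theta^k)<l^*$.
\end{thm}

{\bf Proof}. (i) Suppose that $l(\theta^k)$ does not tend to $l^*$. By Lemma \ref{values}, there is $\delta>0$ with $l^*-l(\theta^k)\geq2\delta$ for all large $k$. Let $\theta^*$ be a maximizer and $J$ its support. We check the assumptions of Lemma \ref{count} for $t_j^k=\theta_j^k$ and $c_j=\theta_j^*$. Here $r_j^k=g_j(\theta^k)\rho_j^k$. By (\ref{emstep}) and Lemma \ref{ct}(ii),
\[
\varphi_1(\rho_j^k)\leq\frac{\epsilon_k}{\theta_j^*\theta_j^k}\qquad(j\in J).
\]
If $r_j^k\leq1$, then $\varphi_1(r_j^k)\leq\log(1/r_j^k)\leq\log(1/\theta_j^*)+1+\varphi_1(\rho_j^k)$, which gives (a). If $\epsilon_k\leq\kappa\tau_k$ with $\kappa=\min\{1,\varphi_1(e^{-\delta})\min_J\theta_j^*\}$, then $\rho_j^k\geq e^{-\delta}$ for $j\in J$. Lemma \ref{ct}(i) then gives $\sum_Jc_j\log r_j^k\geq2\delta-\delta$, which is (b). Hence $(C_1)$ holds, a contradiction.

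(ii) Since the entries of $A$ are positive, there is $\Gamma>1$ such that $g_j\leq\Gamma$ on the simplex for all $j\notin S$. Apply Lemma \ref{sched} with this $\Gamma$ and $C=1$. Start with mass at most $\Gamma^{-k_0-1}w_0$ outside $S$, and take exact steps except at the $k_i$. At step $k=k_i$, let $\bar w$ be the mass of $M(\theta^k)$ outside $S$ and define $w'$ by (\ref{jump}). Obtain $\theta^{k+1}$ from $M(\theta^k)$ by multiplying the coordinates outside $S$ by $w'/\bar w$ and the others by $(1-w')/(1-\bar w)$.

The map $M$ multiplies the mass outside $S$ by at most $\Gamma$. Therefore $\bar w\leq w_i$ at step $k_i$, and this mass tends to $0$. The error at step $k_i$ is at most
\[
\bar w\log(\bar w/w')\leq\bar w\big(1+\varphi_1(w'/\bar w)\big)\leq e^{-2b_i}\leq\epsilon_{k_i}.
\]
We thus have an $\epsilon$-sequence with $\lim l(\theta^k)\leq V(S)$. Moreover $\theta_j^{k+1}\geq\theta_j^kg_j(\theta^k)$ for $j\in S$. If $\theta^*$ attains $V(S)$, Lemma \ref{ct}(i) gives, for every $K$,
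\[
\sum_{k<K}\big(V(S)-l(\theta^k)\big)\leq\sum_{j\in S}\theta_j^*\log(1/\theta_j^0).
\]
Hence the limit equals $V(S)$.

(iii) Let $\eta$ be the number $w_0$ given by Lemma \ref{sched} for $\Gamma=2$ and $C=1$. Take $f=(1-\eta,\eta)$, and let $A$ have columns $(1-\eta/2,\eta/2)$ and $(0,1)$. Then
\[
M(\theta)_2=\frac{\eta\theta_2}{\eta\theta_1/2+\theta_2}\leq\min\{w_0,2\theta_2\}.
\]
The construction in (ii), with $S=\{1\}$, therefore works from every starting point. Its limit $(1,0)$ is not a maximizer, since $g_2=2$ there. \hfill$\Box$

\subsection{Constant tolerance}

We finally measure how much likelihood can be lost from the usual starting point. Let $R(n,\epsilon)$ be the supremum of $\inf_k\,(l^*-l(\theta^k))$ over all mixture models with $n$ components and all sequences which start at $(1/n,\dots,1/n)$ and satisfy (\ref{emstep}) with $\epsilon_k=\epsilon$. An inverse logarithmic dependence on $\epsilon$ also appears in a regret bound of \cite{SSKM}, for random losses on a polytope inside the simplex. Here the objective is deterministic and the domain is the whole simplex.

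\begin{thm}\label{floor}
Let $n\geq3$, $0<\epsilon\leq n^{-10}$ and $L=\log(1/\epsilon)$. Then
\[
\frac{\log n}{500\,L}\leq R(n,\epsilon)\leq\frac{112\,\log n\,\log(nL)}{L}.
\]
\end{thm}

{\bf Proof}. \emph{Lower bound.} Put $K=\lceil L\rceil$, $\gamma=(\log n)/(2K)$ and $\eta=\gamma/36$. Then $11\leq K\leq1.1L$ and $\gamma\leq1/20$. Take $f=(1-\eta,\eta)$ and
\[
A=\frac12\begin{pmatrix}1&1-\gamma&\cdots&1-\gamma&0\\ \eta/2&18\eta&\cdots&18\eta&1\end{pmatrix}.
\]
With $\sigma=\theta_2+\cdots+\theta_{n-1}$, we have
\[
g_n(\theta)=\frac{\eta}{\eta\theta_1/2+18\eta\sigma+\theta_n}\leq\min\Big\{2,\frac1{18\sigma}\Big\},\qquad g_2=\cdots=g_{n-1}\geq(1-\gamma)g_1 .
\]
Take $K$ exact steps. For $k\leq K$,
\[
\frac{\theta_1^k}{\sigma^k}\leq\frac{(1-\gamma)^{-K}}{n-2}\leq\frac{e^{2\gamma K}}{n-2}=\frac n{n-2}\leq3 .
\]
If $\theta_n^k\leq1/3$, this gives $\sigma^k\geq1/6$ and $g_n(\theta^k)\leq1/3$. By induction, $\theta_n^K\leq3^{-K-1}\leq\epsilon/3$.

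For $k\geq K$, obtain $\theta^{k+1}$ by dividing the last coordinate of $M(\theta^k)$ by $4$ and scaling up the others by a common factor. Then $\theta_n^{k+1}\leq\theta_n^k/2$, and the error is at most $2\theta_n^k\log4\leq\epsilon$.

At the vertex $e_1=(1,0,\dots,0)$ we have $g_1=1$, $g_2=1-\eta(1-\gamma)$ and $g_n=2$. Concavity gives $l(\theta)\leq l(e_1)+\theta_n$ on the simplex. Since exact steps do not decrease $l$, it follows that for every $k\geq0$,
\[
l(\theta^k)\leq l(e_1)+3^{-K-1}\leq l(e_1)+\eta/100 .
\]
The last inequality uses $\eta\geq1/(72K)$ and $K\geq11$. Evaluating $l$ at $(1-\eta/2,0,\dots,0,\eta/2)$ gives
\[
l^*-l(e_1)\geq(1-\eta)\log(1-\eta/2)+\eta\log(2-\eta/2)\geq-\eta/2+0.69\,\eta .
\]
Hence $R(n,\epsilon)\geq0.18\,\eta=(\log n)/(400K)\geq(\log n)/(500L)$.

\medskip
\emph{Upper bound.} Fix a model, a maximizer $\theta^*$ and an admissible sequence. Now put $K=\lfloor L/(8\log(nL))\rfloor$. Since $A\theta^*\leq nA\theta^0$, we have $l^*-l(\theta^0)\leq\log n$, which proves the bound if $K=0$. Let $K\geq1$, and put $\zeta=1/(nK^4)$ and $S=\{j\mid\theta_j^*\geq\zeta\}$. The inequalities $K\log(2nK^4)+\log n\leq4K\log(nL)\leq L/2$ show that
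\begin{equation}\label{small}
\sqrt\epsilon\leq(\zeta/2)^K/n\leq K^{-4}.
\end{equation}
With $\pi$ as in Lemma \ref{ct} and $\omega_i=\sum_{j\notin S}\pi_{ij}$, write $l^*-l(\theta^k)=E_k+E_k'$, where
\[
E_k=\sum_{j\in S}\sum_i\pi_{ij}\log\frac{(A\theta^*)_i}{(A\theta^k)_i},\qquad E_k'=\sum_i\omega_i\log\frac{(A\theta^*)_i}{(A\theta^k)_i}.
\]

We first bound $E_k$. Let $j\in S$ and $k<K$, and suppose that $\theta_j^k\geq(\zeta/2)^k/n$, as is true for $k=0$. By Lemma \ref{ct}(ii) and (\ref{small}), $M(\theta^k)_j\geq\zeta\theta_j^k\geq\sqrt\epsilon$. Hence $\varphi_1(\rho_j^k)\leq\sqrt\epsilon$ by (\ref{emstep}). Since $\varphi_1(e^{-x})\geq x^2/3$ on $[0,1]$, we obtain
\[
\rho_j^k\geq\exp(-2\epsilon^{1/4})\geq1/2 .
\]
This gives $\theta_j^{k+1}\geq(\zeta/2)^{k+1}/n$, so the estimate holds for all $k<K$. Lemma \ref{ct}(i) now yields
\begin{equation}\label{big}
\sum_{k<K}E_k\leq\sum_{j\in S}\theta_j^*\log\frac{\theta_j^K}{\theta_j^0}+2K\epsilon^{1/4}\leq\log n+2 .
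\end{equation}

Next, the total $\omega=\sum_i\omega_i$ is at most $K^{-4}$, and $E_0'\leq\omega\log n$. If $\omega=0$, then $E_k'=0$. Otherwise, put $\mu_j=\sum_i\omega_it_{ij}(\theta^k)$, so that $\mu_j\leq M(\theta^k)_j$ and $\sum_j\mu_j=\omega$. Jensen's inequality gives
\[
E_{k+1}'-E_k'\leq\sum_j\mu_j\log\frac{\theta_j^k}{\theta_j^{k+1}}=\sum_j\mu_j\log\frac{\theta_j^k}{M(\theta^k)_j}+\sum_j\mu_j\log\frac1{\rho_j^k}.
\]
The first sum on the right is at most $\omega\log(1/\omega)$, by Jensen's inequality again. The second is at most $\omega+\epsilon$, by (\ref{emstep}) and $\log(1/r)\leq1+\varphi_1(r)$. As $\omega\log(e/\omega)\leq2\sqrt\omega$, we get for $k<K$
\[
E_k'\leq\omega\log n+K(2\sqrt\omega+\epsilon)\leq(\log n+3)/K .
\]
Together with (\ref{big}), this gives
\[
\min_{k<K}\,(l^*-l(\theta^k))\leq\frac{2\log n+5}K\leq\frac{7\log n}K .
\]
It remains to note that $K\geq L/(16\log(nL))$. \hfill$\Box$

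\medskip
Thus, already with three components and two observed outcomes, a guarantee of accuracy $\delta$ in the log-likelihood per observation requires a constant tolerance of at most $e^{-c/\delta}$ for small $\delta$, where $c>0$ is an absolute constant.

\section{Conclusions}

We have determined which errors in the value of the proximal subproblem preserve the KKT property of qualified limits when the relaxation parameters stay between positive constants. The Kullback penalty is a strong enough barrier for some positive tolerances to be safe, but a monotone safe sequence must at times fall below the reciprocal of a tower of height $k+N$, for every $N$. The boundary theory of \cite{CH08} therefore has no usable worst-case extension to the stopping rule (\ref{inexact}). Remark \ref{remedy} gives two ways around this: stop the inner solver on its gradient, or let the relaxation parameter tend to zero.

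Our negative results concern the worst admissible errors, with a starting point or a model that depends on the tolerances. They do not assert that a particular randomized solver produces such errors. Theorem \ref{main} concerns limits, and we have removed the convergence assumption only for mixing proportions. We have not closed the gap of a factor $\log(nL)$ in Theorem \ref{floor}.

\end{document}
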